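# Full Neural Collapse from Gradient Flow: Global Convergence, Geometry, and Test-Time Collapse in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse asserts that the last-layer features of a trained classifier concentrate at their class means (NC1), that these means form an equiangular frame (NC2), and that the classifier aligns with them (NC3). For a three-layer mean-field network trained by noisy gradient flow, Wu and Mondelli proved NC1. We determine the entire limit of this training.

Although the objective is non-convex, we prove that at large output scale the flow converges exponentially fast to the global minimizer. Its geometry solves an explicit convex program and is governed by the ratio of the two weight decays. With equal weight decays, the class means can have an arbitrary Gram matrix. With a large ratio, they converge to a universal equiangular frame if and only if the data satisfy an explicit linear separability condition. Under this condition, NC1–NC3 hold also on the *test* distribution, with error $O(\log^2 n/n)$ in every input dimension. Finally, we show that training can achieve both NC1 and vanishing test error exactly when the Bayes error is zero.

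## 1 Introduction

Papyan et al. (2020) observed that long training drives the last layer of a classifier to a rigid configuration. The features of each class merge (**NC1**), the class means form a simplex equiangular tight frame (ETF) or an orthogonal frame (**NC2**), and the classifier becomes proportional to the class means (**NC3**). Most explanations use the unconstrained features model (UFM), in which the features are free variables. With balanced classes, that model is invariant under permuting the classes, so the symmetry of its solution is built in. Real classes are not interchangeable. A theory that includes the data has to explain why training erases their asymmetry, and when it does not.

Wu and Mondelli (2025) proposed a model in which this can be asked: a two-layer mean-field network followed by a trained linear layer. They showed that gradient flow reaches NC1 when the output scale $\gamma$ is large. Their results do not say whether the flow converges, whether it finds the optimum, or whether NC2 and NC3 hold. They also ask for necessary or sufficient conditions under which collapse comes with vanishing test error.

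We answer these questions for the same network, initialization and flow. Their dynamical analysis takes the weight decay $\lambda_W$ of the last layer equal to the weight decay $\lambda_\rho$ of the others. This is harmless for NC1, but the geometry turns out to be controlled by
$$\kappa=\gamma^{-1}\sqrt{\lambda_W/\lambda_\rho}.$$
Our contributions are as follows.

- First, we prove an exact identity comparing a stationary point with any other network (Theorem 4.2). We deduce that the flow converges exponentially fast to the global minimizer, which is unique up to rotation, and that its geometry is given by a convex program (Theorem 4.5).

- Next, we determine when this geometry is universal (Theorem 4.7). As $\kappa\to0$, any Gram matrix can be approached. As $\kappa\to\infty$, a fixed equiangular frame is reached if and only if certain unions of classes are linearly separable. This holds, for example, for all linearly independent inputs with arbitrary labels.

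- We then make this collapse quantitative and extend it to unseen data (Theorems 4.8 and 5.1). For such data it suffices to keep $\lambda_W$ fixed while $\lambda_\rho$ and the noise vanish. The first layer collapses too. No symmetry or balance between classes is assumed.

- Finally, we show that NC1 and vanishing test error can be achieved together if and only if the label is a function of the input (Theorem 5.2).

## 2 Related work

**Neural collapse with and without data.** The UFM is due to Mixon et al. (2022) and Fang et al. (2021); see Zhou et al. (2022) for its landscape under the square loss. Beyond the UFM, Jacot et al. (2024) derive NC1 from gradient descent. Their results on NC2 and NC3 need a linear head of growing depth, together with near-optimality or a stability hypothesis. Súkeník et al. (2025) show that global optima of ResNets and transformers collapse as the depth grows, without analyzing training. Min et al. (2025) study gradient flow on orthogonally separable data. There, each class collapses onto a ray, and the class means are orthogonal with data-dependent lengths.

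Hong and Ling (2024) penalize the features instead of the weights, and Kothapalli and Tirer (2025) study kernel limits. Gawade et al. (2026) solve Bayesian deep linear networks for exchangeable data, where symmetry forces NC2 and NC3. Hui et al. (2022) stress that collapse on the training set need not extend to test data. To our knowledge, NC1–NC3 had not been derived from training a non-linear network of fixed depth on asymmetric data, on either the training or the test distribution.

**Mean-field analysis.** For two layers, the free energy is convex (Mei et al., 2018), and Nitanda et al. (2022) and Chizat (2022) prove exponential convergence through a duality that we also use. A trained third layer destroys convexity. Kim and Suzuki (2024) treat a related model through a two-timescale limit and a birth-death process, neither of which is needed here.

Our convex program is related to the kernel-learning formulation of Takakura and Suzuki (2024). By statistical physics methods, van Meegen and Sompolinsky (2024) predict that the neurons of Bayesian sigmoidal networks encode subsets of classes. For linear networks they obtain a formula analogous to our limit $\kappa\to0$. Our limit $\kappa\to\infty$ leads to an optimal design problem in the sense of Kiefer (1974).

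## 3 Problem setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\preceq$ for the semidefinite order, and $\Pi=I_q-\mathbf 1\mathbf 1^\top/q$. The training set consists of pairs $(x_i,y_i)\in\mathbb R^d\times\{e_1,\dots,e_q\}$, $i\le n$, which form the columns of $X$ and $Y$. The empirical mean is $\mathbb E_n$, and $\langle f,g\rangle_n=\mathbb E_n[f^\top g]$, with norm $\|\cdot\|_n$. Let $\rho_0=\mathcal N(0,I_{p+d})$, $\mu_0=\mathcal N(0,I_d)$ and $\mathrm{KL}(\mu)=\mathrm{KL}(\mu\|\mu_0)$. Positive constants $c,C$ may change from line to line.

**Network and training.** For a law $\rho$ of $\theta=(a,u)\in\mathbb R^p\times\mathbb R^d$ and $W\in\mathbb R^{p\times q}$, the features, predictor and residual are
$$h(x)=\mathbb E_\rho[a\,\sigma(u^\top x)],\qquad f(x)=\gamma W^\top h(x),\qquad r=y-f(x).$$
Let $\mathcal L_n=\frac12\|r\|_n^2$. With $\lambda_\rho=\beta^{-1}$, the free energy of Wu and Mondelli is, up to an additive constant,
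$$\mathcal E_n(\rho,W)=\mathcal L_n+\tfrac{\lambda_W}{2}\|W\|^2+\beta^{-1}\mathrm{KL}(\rho\|\rho_0).$$
Writing $\Psi_t(\theta)=\gamma\,\mathbb E_n[a^\top W_tr_t\,\sigma(u^\top x)]$, its gradient flow is
$$\dot W_t=-\nabla_W\mathcal E_n,\qquad d\theta_t=\big(\nabla\Psi_t(\theta_t)-\beta^{-1}\theta_t\big)dt+\sqrt{2\beta^{-1}}\,dB_t,\qquad\rho_t=\mathrm{Law}(\theta_t).\tag{1}$$

**Assumption 1** (in force throughout).

- (A1) $p\ge q\ge2$, and the flow starts from $\rho_0$ and some $W_0$ with $W_0^\top W_0=I_q$.
- (A2) $\|x_i\|\le1$, and every class has at least $\pi_0n$ points, where $\pi_0>0$. In particular, $q\le1/\pi_0$.
- (A3) $\sigma$ is $\tanh$ or the sigmoid.

The range of $\sigma$ is $(\sigma_-,1)$ with $\sigma_-\in\{-1,0\}$. We have $1-\sigma(z)\le e^{-z}$ and $\sigma(z)-\sigma_-\le e^z$. We call $(\beta,\lambda_W)$ *admissible* if $\beta\ge e$ and $0<\lambda_W\le\pi_0/(16q)$.

**Normalization.** Put
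$$\kappa=\frac{\sqrt{\beta\lambda_W}}{\gamma},\qquad\epsilon=\frac\kappa\beta,\qquad V=\gamma\sqrt\kappa\,W,\qquad S=V^\top V.$$
Then $f=\kappa^{-1/2}V^\top h$, and
$$J:=\mathcal E_n/\epsilon=\mathcal L_n/\epsilon+\mathcal R,\qquad\mathcal R:=\tfrac12\operatorname{Tr}S+\kappa^{-1}\mathrm{KL}(\rho\|\rho_0).$$
For an $\mathbb R^q$-valued function $\Lambda$ on the training set, let $g_\Lambda(u)=\mathbb E_n[\Lambda\,\sigma(u^\top x)]$ and define the Gibbs measure
$$\rho_{\Lambda,V}=Z^{-1}e^{\sqrt\kappa\,a^\top Vg_\Lambda(u)}\rho_0,\qquad Z=Z(\Lambda,S)=\mathbb E_{\mu_0}\,e^{\kappa g_\Lambda^\top Sg_\Lambda/2}.\tag{2}$$
The standard dissipation identity reads
$$-\frac{d}{dt}\mathcal E_n=\mathcal I_t:=\|\nabla_W\mathcal E_n\|^2+\beta^{-2}\,\mathbb E_{\rho_t}\big\|\nabla\log(\rho_t/\rho_{r_t/\epsilon,V_t})\big\|^2.\tag{3}$$
Accordingly, $(\rho,W)$ is *stationary* if $\nabla_W\mathcal E_n=0$ and $\rho=\rho_{r/\epsilon,V}$. It is *low-loss* if $\mathcal L_n\le\pi_0/8$. For orthogonal $O\in\mathbb R^{p\times p}$, let $O\rho$ be the law of $(Oa,u)$. The *rotation* $(O\rho,OW)$ has the same predictor and free energy as $(\rho,W)$.

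**Neural collapse metrics.** For a distribution $\mathcal D$ of $(x,y)$, let
$$NC1_{\mathcal D}=\frac{\mathbb E\|h-\mathbb E[h|y]\|^2}{\mathbb E\|h-\mathbb Eh\|^2},$$
and write $NC1_n$ for its empirical version.

The class means will be approximately proportional to the columns of $VS^{-1}$, whose Gram matrix is $S^{-1}$. So $S$ determines the geometry. If $S=\alpha_1\Pi+\alpha_2(I-\Pi)$, the centered means $VS^{-1}\Pi$ form a simplex ETF and are proportional to the centered classifier $V\Pi$. These are NC2 and NC3. If $S=I$, the means themselves form an orthogonal frame proportional to the classifier.

## 4 Neural collapse during training

### 4.1 The landscape

We begin with the structure of stationary points. The lemma and the corollary below are proved in Appendix A.

**Lemma 4.1.** *Let $(\rho,W)$ be a low-loss stationary point, $g=g_{r/\epsilon}$, and $\mu$ the law of $u$. Then $\mu=Z^{-1}e^{\kappa g^\top Sg/2}\mu_0$ and $\lambda_{\min}(S)\ge\sqrt{\pi_0}/2$. Moreover, for all $x\in\mathbb R^d$,*
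$$\mathbb E_\mu[gg^\top]=I_q,\qquad f(x)=S\,\mathbb E_\mu[g\,\sigma(u^\top x)],\qquad h(x)=\sqrt\kappa\,VS^{-1}f(x),\tag{4}$$
$$\mathbb E_n[fr^\top]=\epsilon S,\qquad\mathcal R=\operatorname{Tr}S+\kappa^{-1}\mathrm{KL}(\mu).\tag{5}$$

The coordinates of $g$ are thus orthonormal. We will often use Bessel's inequality, $\|\mathbb E_\mu[g\,\xi]\|^2\le\mathbb E_\mu[\xi^2]$ for $\xi\in L^2(\mu)$.

The next identity replaces convexity in all our arguments. Let
$$\psi(t)=t+\frac1{2t^2}-\frac32=\frac{(t-1)^2(2t+1)}{2t^2}\ge\frac{(t-1)^2}{t},\qquad t>0.$$

**Theorem 4.2.** *Let $(\rho,W)$ be a low-loss stationary point, and let $(\rho',W')$ be any network with finite free energy and $S'\succ0$. Let $T\succ0$ solve $TS'T=S$, and let $O$ be orthogonal with $V'T=OV$. Then*
$$\mathcal R'-\mathcal R=\operatorname{Tr}[S\,\psi(T)]+\kappa^{-1}\mathrm{KL}(\rho'\|O\rho)+\epsilon^{-1}\langle Tr,f'-f\rangle_n.\tag{6}$$

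*Proof.* The matrix $T=S'^{-1/2}(S'^{1/2}SS'^{1/2})^{1/2}S'^{-1/2}$ is the usual optimal transport map between centered Gaussians. The rotation $O$ exists because $V'T$ and $V$ have the same Gram matrix.

By (2), the density of $O\rho$ with respect to $\rho_0$ is $Z^{-1}\exp(\sqrt\kappa\,a^\top V'Tg(u))$. Under $\rho'$, the exponent has mean $\kappa\epsilon^{-1}\langle Tr,f'\rangle_n$. Since $\operatorname{Tr}S'=\operatorname{Tr}(ST^{-2})$,
$$\mathcal R'=\tfrac12\operatorname{Tr}(ST^{-2})+\kappa^{-1}\mathrm{KL}(\rho'\|O\rho)+\epsilon^{-1}\langle Tr,f'\rangle_n-\kappa^{-1}\log Z.$$
By (5), $\epsilon^{-1}\langle Tr,f\rangle_n=\operatorname{Tr}(ST)$. In particular, the same formula applied to $(\rho,W)$ itself gives $\mathcal R=\frac32\operatorname{Tr}S-\kappa^{-1}\log Z$. Subtracting proves (6). ∎

Taking $f'=f$ shows that a low-loss stationary point is the cheapest network with its training outputs. When its loss is small compared with $\epsilon$, it beats every other network too.

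**Corollary 4.3.** *A stationary point with*
$$\max\{\epsilon,\ \mathcal L_n/\epsilon\}\le\frac{\pi_0}{8(J+1)}\tag{7}$$
*is the unique global minimizer of $\mathcal E_n$ up to rotation. More precisely, every network with $J'\le J+1$ has $S'\succ0$ and*
$$J'-J\ge\frac{\pi_0}{24(J+1)}\|T-I\|^2+\kappa^{-1}\mathrm{KL}(\rho'\|O\rho).\tag{8}$$

### 4.2 Global convergence of gradient flow

For $\phi\in L^2(\mu_0;\mathbb R^q)$, write $f_\phi(x)=\mathbb E_{\mu_0}[\phi(u)\sigma(u^\top x)]$. The following result is proved in Appendix B.

**Theorem 4.4.**

1. *For all $\beta,\gamma,\lambda_W>0$, the flow (1) converges to a stationary point, with $\rho_t$ converging in the Wasserstein distance $\mathcal W_2$. The free energy decreases to its value at that point.*
2. *If the limit satisfies (7), the convergence is exponentially fast.*
3. *For $B\ge1$ and $\eta\in(0,1)$, there is $\gamma_0=\gamma_0(B,\eta,p)$ with the following property. If some $\phi$ has $\|\phi\|_{L^2(\mu_0)}\le B$ and $\|y-f_\phi\|_n^2\le\eta$, then for all $\gamma\ge\gamma_0$, $\beta\ge1$ and $\lambda_W\le1$, the limit has $\mathcal E_n\le\eta+q\lambda_W$.*

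With $\eta=\pi_0/16$ and admissible parameters, part 3 shows that the limit is low-loss. To identify it, let
$$K_\mu=\mathbb E_\mu[\sigma(X^\top u)\sigma(X^\top u)^\top],\qquad K_0=K_{\mu_0}.$$

**Assumption 2.** The inputs are non-zero and pairwise non-parallel.

This gives $K_0\succ0$. Consider the program
$$\min_{\mu,\ G\succ0}\ \operatorname{Tr}G^{-1/2}+\kappa^{-1}\mathrm{KL}(\mu)\qquad\text{subject to}\qquad Y^\top GY\preceq K_\mu.\tag{9}$$
The objective is strictly convex, and the constraint is a linear matrix inequality. There is a unique solution $(\mu_\kappa,G_\kappa)$, and we set $S_\kappa=G_\kappa^{-1/2}$. These facts and the next theorem are proved in Appendix C.1.

**Theorem 4.5.** *Under Assumption 2, there are $\gamma_0$ and $C$, depending only on the training set and $p$, such that the following holds for all $\gamma\ge\gamma_0$ and all admissible $(\beta,\lambda_W)$. Up to rotation, $\mathcal E_n$ has exactly one low-loss stationary point. It is the global minimizer, the flow converges to it exponentially fast, and it satisfies*
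$$\|r\|_n\le C\epsilon,\qquad\|S-S_\kappa\|\le C\sqrt\epsilon.$$

Here $\epsilon\le1/\gamma$, and the bounds are uniform in $\kappa$. By (4), the Gram matrix of the trained class means is therefore $\kappa\,(S_\kappa^{-1}+O(\sqrt\epsilon))$.

### 4.3 When NC2 and NC3 hold

Suppose that a neuron could respond to the $q$ classes with any vector in the cube $Q=[\sigma_-,1]^q$, at no cost. Then (9) would become the data-independent problem
$$\min\big\{\operatorname{Tr}G^{-1/2}:\ G=\mathbb E_{s\sim\nu}[ss^\top]\succ0,\ \nu\text{ a probability measure on }Q\big\}.\tag{10}$$
Let $G_*$ be its unique solution and $S_*=G_*^{-1/2}$. We call any optimal $\nu$ an *optimal design*. Optimal designs are supported on vertices of $Q$ (Lemma C.1).

By uniqueness, $S_*$ is invariant under permutations of the classes. Hence $S_*=\alpha_1\Pi+\alpha_2(I-\Pi)$, the geometry of NC2 and NC3. For $\tanh$, the bound $\operatorname{Tr}G\le q$ and Jensen's inequality give $S_*=I$. The optimal designs are then the laws of sign vectors with $\mathbb E[ss^\top]=I$, such as the uniform law on the rows of a Hadamard matrix.

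**Definition 4.6.** A training set or distribution is *$\tau$-codable*, for $\tau>0$, if there is an optimal design $\nu$ with the following property. For every $s\in\operatorname{supp}\nu$ there is a unit vector $u_s$ such that, almost surely,
$$u_s^\top x\ge\tau\ \text{ if }s^\top y=1,\qquad u_s^\top x\le-\tau\ \text{ if }s^\top y=\sigma_-.$$

It suffices that every union of classes be linearly separable from its complement with margin $\tau$. The following data are codable for some $\tau>0$:

- linearly independent inputs with arbitrary labels;
- classes $x=v_k/2+\xi$ with orthonormal $v_k$, where the class-dependent noise $\xi$ is arbitrary except that its projection on the span of the $v_k$ has norm at most $1/(4\sqrt q)$;
- for $\tanh$ and $q\le4$, data with a constant non-zero coordinate in which each class is separable from the rest with a margin.

The next result is proved in Appendix C.2.

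**Theorem 4.7.** *Let Assumption 2 hold.*

1. *As $\kappa\to0$, $S_\kappa\to S_0:=(YK_0^{-1}Y^\top)^{1/2}$. For $\tanh$, $d\ge n$ and any labels, the positive multiples of the matrices $S_0$ arising from linearly independent inputs are dense among positive definite matrices.*
2. *As $\kappa\to\infty$, $S_\kappa$ converges. Its limit is $S_*$ if and only if the training set is $\tau$-codable for some $\tau>0$.*
3. *For every large even $q$, there is a training set in which each class is linearly separable from the rest, but for every $\kappa>0$ the matrix $\Pi S_\kappa^{-1}\Pi$ has condition number at least $c\,q^{1/3}$ on $\mathbf 1^\perp$. Here $c$ is universal.*

The regime of Wu and Mondelli has $\kappa=1/\gamma$ with $\gamma$ large. By part 1, NC2 and NC3 can fail there to any degree. By part 2, increasing $\lambda_W/\lambda_\rho$ restores them on the same data. Part 3 shows that one-versus-rest separability does not suffice in general, whatever the ratio. Data that are not codable may still produce an ETF through a symmetry of their own, but they cannot produce the limit $S_*$.

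We now give a quantitative result whose constants depend on neither $n$ nor $d$. It does not need Assumption 2.

**Theorem 4.8.** *There are $C=C(\pi_0)$ and $\gamma_0=\gamma_0(\tau,\pi_0,p)$ with the following property. Let the training set be $\tau$-codable, let $\gamma\ge\gamma_0$, and let $(\beta,\lambda_W)$ be admissible with*
$$\Delta:=\frac{\log^2\beta}{\tau^2\kappa}\le\frac1C.$$
*Then the flow converges exponentially fast to the global minimizer, which is unique up to rotation. There, with $U=VS^{-1/2}$ (so $U^\top U=I_q$),*
$$\mathbb E_n\big\|\kappa^{-1/2}h(x)-US_*^{-1/2}y\big\|^2+\big\|V-US_*^{1/2}\big\|^2\le C\Delta.\tag{11}$$
*Moreover, each neuron $u$ can be assigned a vertex $s(u)$ of $Q$ so that*
$$\Gamma_n:=\mathbb E_\mu\mathbb E_n\big|\sigma(u^\top x)-s(u)^\top y\big|\le C\Delta.\tag{12}$$

*Proof sketch.* We apply (6) to a network whose neurons implement an optimal design, which gives $\operatorname{Tr}S\le\operatorname{Tr}S_*+O(\Delta)$. Bessel's inequality and the optimality of the design give a matching lower bound. The slack in the two bounds controls (11) and (12). The full proof is in Appendix C.3. ∎

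For fixed $\gamma$ and $\lambda_W$, we have $\Delta=O(\beta^{-1/2}\log^2\beta)$. So (11) gives NC1–NC3 as $\beta\to\infty$, with a limit that does not depend on the class proportions. By (12), the first-layer neurons become constant on classes. The trained network is therefore far from the kernel regime, even though $\gamma$ is large.

## 5 Neural collapse and generalization

Let the training set now consist of $n$ independent samples from a distribution $\mathcal D$, under which $\|x\|\le1$ and each class has probability at least $2\pi_0$. Let $\mathrm{err}_{\mathcal D}$ be the probability that $\arg\max_kf_k(x)$ is not the true class. Both results of this section are proved in Appendix D.

**Theorem 5.1.** *Let $\mathcal D$ be $\tau$-codable, let the parameters be as in Theorem 4.8, and let $\delta\in(0,1)$. There is $C=C(\pi_0)$ such that, if $n\ge C\log(2/\delta)$, then with probability at least $1-\delta$ the conclusions of Theorem 4.8 hold and*
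$$\mathbb E_{\mathcal D}\big\|\kappa^{-1/2}h(x)-US_*^{-1/2}y\big\|^2+\mathrm{err}_{\mathcal D}\ \le\ C\,\frac{\log^2\beta}{\tau^2}\Big(\frac1\kappa+\frac1n\Big)+C\,\frac{\log(2/\delta)}{n}.$$

For fixed $\gamma,\lambda_W$ and $\beta=n^2$, the bound is $O(\log^2n/n)$, independently of $d$. Thus fresh samples collapse onto the same frame as the training data. For comparison, Wu and Mondelli bound the test error by $O(\log n/\sqrt n)$ for a two-stage algorithm under one-versus-rest separability, and they do not address test features.

For NC1 alone, no separation is needed. The next result gives a necessary and sufficient condition of the kind they ask for.

**Theorem 5.2.** *Let $\sigma$ be the sigmoid and $\lambda_W=\lambda_\rho=\beta^{-1}$, and suppose that $x$ has a constant non-zero coordinate. If $y$ is almost surely a function of $x$, then for all $\beta\ge C(\pi_0)$ and $\gamma\ge\gamma_0(\beta,\mathcal D,p)$, the limit of the flow satisfies*
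$$NC1_n+NC1_{\mathcal D}+\mathrm{err}_{\mathcal D}\le C(\pi_0)/\beta$$
*with probability tending to one as $n\to\infty$. Otherwise, every predictor has test error at least the Bayes error, which is positive.*

## 6 Conclusions

In the three-layer mean-field model, gradient flow finds the global optimum, and the components of neural collapse have different causes. NC1 follows from fitting the labels. On asymmetric data, NC2 and NC3 are produced by feature learning, whose strength is set by the ratio of the weight decays. For codable data, all three extend to the test distribution.

Our results concern infinite width, continuous time, the square loss and large $\gamma$. The threshold $\gamma_0$ in Theorem 4.8 is exponential in $\tau^{-2}$, and we do not estimate the exponential rate of convergence. The cross-entropy loss and a non-linearity between the last two layers are not covered.

## A Proofs for Section 4.1

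We use two elementary facts. First, every low-loss network satisfies, for unit $v\in\mathbb R^q$,
$$\|v^\top f\|_n\ge\|v^\top y\|_n-\|r\|_n\ge\sqrt{\pi_0}/2.\tag{13}$$
Second, $TS'T=S$ implies
$$\frac{\lambda_{\min}(S)}{\lambda_{\max}(S')}I\preceq T^2\preceq\frac{\lambda_{\max}(S)}{\lambda_{\min}(S')}I,\qquad\operatorname{Tr}[S\psi(T)]\ge\frac{\lambda_{\min}(S)}{\|T\|_{op}}\|T-I\|^2.\tag{14}$$
In particular, if the spectra of $S$ and $S'$ lie in a fixed compact subset of $(0,\infty)$, then both $\|T-I\|^2$ and $\operatorname{Tr}[S\psi(T)]$ are at least $c\|S-S'\|^2$.

**Proof of Lemma 4.1.** Completing the square in (2) gives the formula for $\mu$ and shows that $a|u\sim\mathcal N(\sqrt\kappa\,Vg(u),I_p)$. Hence $h(x)=\sqrt\kappa\,V\mathbb E_\mu[g\,\sigma(u^\top x)]$, which gives the formula for $f$.

Stationarity in $V$ reads
$$V=\epsilon^{-1}\kappa^{-1/2}\,\mathbb E_n[hr^\top]=V\,\mathbb E_\mu[gg^\top].$$
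By (13), $V$ is injective. So $\mathbb E_\mu[gg^\top]=I$, and (4) follows. Then (5) follows from $\mathbb E_n[fr^\top]=\epsilon S\,\mathbb E_\mu[gg^\top]$ and $\mathrm{KL}(\rho\|\rho_0)=\mathrm{KL}(\mu)+\frac\kappa2\mathbb E_\mu[g^\top Sg]$.

Finally, (4) and $|\sigma|\le1$ give $|v^\top f(x)|\le\|Sv\|$. With (13), this bounds $\lambda_{\min}(S)$. ∎

**Proof of Corollary 4.3.** By (7), every network with $J'\le J+1$ is low-loss, including the given one. The chain rule for KL and the bound $\mathrm{KL}(\nu\|\mathcal N(0,I))\ge\frac12\|\mathbb E_\nu a\|^2$ give $\mathbb E\|\mathbb E_{\rho'}[a|u]\|^2\le2\kappa J'$. Thus $|v^\top f'(x)|\le\sqrt{2J'}\,\|V'v\|$, and (13) yields
$$\lambda_{\min}(S')\ge\frac{\pi_0}{8(J+1)}.$$
Also $\lambda_{\max}(S)\le J$ by (5). So (14) gives $\|T\|_{op}\le\sqrt{8/\pi_0}\,(J+1)$ and
$$\operatorname{Tr}[S\psi(T)]\ge\frac{\pi_0}{6(J+1)}\|T-I\|^2.$$
On the other hand,
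$$\mathcal L_n'-\mathcal L_n+\langle Tr,f'-f\rangle_n=\tfrac12\|r'-Tr\|_n^2-\tfrac12\|r-Tr\|_n^2\ge-\mathcal L_n\|T-I\|^2.$$
Combining these with (6) and (7) proves (8). If $J'=J$, then $T=I$, so $V'=OV$ and $\rho'=O\rho$. ∎

## B Proof of Theorem 4.4

We first recall why (1) is well posed. Given a continuous path $t\mapsto W_tr_t$, the drift has linear growth and local Lipschitz constant $O(1+\|a\|)$. Since $\nabla_a\Psi_t$ is bounded, $\sup_t\|a_t\|$ has Gaussian tails on bounded time intervals. Grönwall's inequality and Picard iteration then give a unique local solution. The chain rule for the entropy (Ambrosio et al., 2008, Chapter 10) gives (3), and the speed of $(\rho_t,W_t)$ is at most $\sqrt{\mathcal I_t}$. By (3), $W_t$, $r_t$ and the second moment of $\rho_t$ stay bounded, so the solution is global.

### B.1 Parts 1 and 2

Constants in this subsection may depend on everything except $t$.

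*Reduction to finite dimension.* Define
$$D(\Lambda,S)=\tfrac12\operatorname{Tr}S+\langle\Lambda,y\rangle_n-\tfrac\epsilon2\|\Lambda\|_n^2-\kappa^{-1}\log Z(\Lambda,S).$$
By (2), $\mathrm{KL}(\rho\|\rho_0)=\mathrm{KL}(\rho\|\rho_{\Lambda,V})+\kappa\langle\Lambda,f\rangle_n-\log Z$. Therefore, for all $\rho,V,\Lambda$,
$$J(\rho,V)=D(\Lambda,S)+\tfrac1{2\epsilon}\|r-\epsilon\Lambda\|_n^2+\kappa^{-1}\mathrm{KL}(\rho\|\rho_{\Lambda,V}).\tag{15}$$

Since $\sigma$ is bounded, $D$ is real analytic. For $S\succeq0$ it is strongly concave in $\Lambda$, so its maximizer $\Lambda(S)$ is analytic by the implicit function theorem. The equation $\nabla_\Lambda D=0$ says that $\rho_V:=\rho_{\Lambda(S),V}$ has residual $\epsilon\Lambda(S)$. Hence
$$\Phi(V):=\min_\rho J(\rho,V)=J(\rho_V,V)=\max_\Lambda D(\Lambda,V^\top V)$$
is analytic, and $\nabla\Phi(V)=\nabla_VJ(\rho,V)|_{\rho=\rho_V}$.

*Functional inequalities.* The $u$-marginal of $\rho_{\Lambda,V}$ is a bounded perturbation of $\mu_0$, so it satisfies a log-Sobolev inequality (Holley and Stroock, 1987). The measure $\rho_{\Lambda,V}$ is the image of the product of $\mathcal N(0,I_p)$ with this marginal under the Lipschitz map $(\xi,u)\mapsto(\xi+\sqrt\kappa Vg_\Lambda(u),u)$. It therefore satisfies a log-Sobolev inequality, uniformly over bounded sets of $(\Lambda,V)$. By Otto and Villani (2000), it also satisfies Talagrand's inequality $\mathcal W_2^2\le C\,\mathrm{KL}$.

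Apply (15), first with $\Lambda=r_t/\epsilon$ and then with $\Lambda=\Lambda(S_t)$. We obtain
$$0\le J_t-\Phi(V_t)\le C\mathcal I_t,\qquad\mathcal W_2(\rho_t,\rho_{V_t})^2\le C\big(J_t-\Phi(V_t)\big)\le C\mathcal I_t.\tag{16}$$
The features $h(x_i)$ are $\mathcal W_2$-Lipschitz in $\rho$ on sets with bounded second moment. Consequently,
$$\|\nabla\Phi(V_t)\|\le C\sqrt{\mathcal I_t}.\tag{17}$$

*Convergence.* Let $J_\infty=\lim_tJ_t$. The inequality of Łojasiewicz (1963) and compactness give $\vartheta\in[\frac12,1)$ such that $|\Phi-J_\infty|^\vartheta\le C\|\nabla\Phi\|$ wherever $|\Phi-J_\infty|\le c$, on a closed ball containing all $V_t$. With (16) and (17), this yields, for almost all large $t$,
$$(J_t-J_\infty)^\vartheta\le C\sqrt{\mathcal I_t}.\tag{18}$$
Indeed, those inequalities apply when $\mathcal I_t$ is below a small constant, and (18) is trivial otherwise.

By (3) and (18), $\sqrt{\mathcal I_t}\le-C\frac d{dt}(J_t-J_\infty)^{1-\vartheta}$. So the trajectory has finite length and converges to some $(\rho_\infty,V_\infty)$. Along a sequence of times with $\mathcal I_t\to0$, (16) and (17) give $\rho_\infty=\rho_{V_\infty}$, $\nabla\Phi(V_\infty)=0$ and $\Phi(V_\infty)=J_\infty$. This proves part 1.

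For part 2, write $\Phi(V)=\varphi(V^\top V)$. By (8), $\varphi$ grows quadratically near its minimizer $V_\infty^\top V_\infty\succ0$, so its Hessian there is positive definite. Since $\nabla\Phi=2V\nabla\varphi$ and $V_\infty$ is injective, we get $\Phi-J_\infty\le C\|\nabla\Phi\|^2$ near $V_\infty$. Thus (18) holds with $\vartheta=\frac12$. Both $J_t-J_\infty$ and the remaining length then decay exponentially. ∎

### B.2 Part 3

We use a comparator argument in the style of Ji and Telgarsky (2020), and we bound the entropy as in Chen et al. (2020). Here $O(\cdot)$ hides constants depending only on $B,\eta,p$. We take $\gamma\ge1$ and $t\le t_1:=2B^2/(\eta\gamma^2)$.

The initial free energy is at most $p$. By (3), $\|r_t\|_n=O(1)$ and $\|W_t-W_0\|\le\sqrt{pt}=O(1/\gamma)$. Therefore
$$\|\nabla_a\Psi_t\|=O(\gamma),\qquad\|\nabla_u\Psi_t\|=O(\gamma\|a\|),\qquad\|\nabla^2\Psi_t\|_{op}=O\big(\gamma(1+\|a\|)\big).$$

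Let $\zeta_t$ solve the stochastic equation in (1) with $\Psi=0$, using the same initial point and Brownian motion. Then $\zeta_t\sim\rho_0$. The difference $\omega_t=\theta_t-\zeta_t$ solves $\dot\omega_t=\nabla\Psi_t(\theta_t)-\omega_t/\beta$ with $\omega_0=0$. Its $a$-component is $O(1/\gamma)$ almost surely, and hence $\|\omega_t\|_{L^4}=O(1/\gamma)$.

We have $\mathbb E\Psi_t(\zeta_t)=0$ and $\mathbb E\Psi_t(\theta_t)=\langle r_t,f_t\rangle_n$. Taylor's formula gives
$$\mathbb E\langle\nabla\Psi_t(\theta_t),\omega_t\rangle=\langle r_t,f_t\rangle_n+O(1/\gamma).$$
Set $\omega^*=(W_0\phi(u_0)/\gamma,\,0)$. Since $W_0^\top W_t=I+O(1/\gamma)$ and $\|x_i^\top(u_t-u_0)\|_{L^2}\le\sqrt{2t}+O(1/\gamma)=O(1/\gamma)$,
$$\mathbb E\langle\nabla\Psi_t(\theta_t),\omega^*\rangle=\langle r_t,f_\phi\rangle_n+O(1/\gamma).$$
Subtracting, we find
$$\frac12\frac d{dt}\mathbb E\|\omega_t-\omega^*\|^2=\langle r_t,f_t-f_\phi\rangle_n+O(1/\gamma)\le-\mathcal L_n(t)+\frac\eta2+O(1/\gamma).$$
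Integrating over $[0,t_1]$ shows that $\mathcal L_n(t)\le3\eta/4+O(1/\gamma)$ for some $t\le t_1$.

It remains to bound the entropy. Integrating by parts and dropping the Fisher information gives, with $z=u^\top x$,
$$\frac d{dt}\mathrm{KL}(\rho_t\|\rho_0)\le\gamma\,\mathbb E_{\rho_t}\mathbb E_n\Big[a^\top W_tr_t\big(\sigma(z)+z\sigma'(z)-\|x\|^2\sigma''(z)\big)\Big]=O(\gamma).$$
So $\mathrm{KL}(\rho_t\|\rho_0)=O(1/\gamma)$. For large $\gamma$, we conclude that $\mathcal E_n\le\eta+q\lambda_W$ at the time found above, and hence in the limit. ∎

## C Proofs of the results on geometry

### C.1 Proof of Theorem 4.5

*The program (9).* Suppose that $\sum_iw_i\sigma(u^\top x_i)=0$ for all $u$. Scaling $u$ to infinity gives the same identity with $\sigma$ replaced by a step function, away from the hyperplanes $x_i^\perp$. These hyperplanes are distinct, and crossing one of them at a generic point gives $w_i=0$. Thus $K_0\succ0$.

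We have $Y^\top GY\preceq K_0$ if and only if $G\preceq S_0^{-2}$, where $S_0=(YK_0^{-1}Y^\top)^{1/2}$. So the value $\mathcal R_\kappa$ of (9) is at most $\operatorname{Tr}S_0$. Feasible matrices satisfy $G_{kk}\le1$, sublevel sets of KL are weakly compact, and $K_\mu$ is weakly continuous in $\mu$. Hence a minimizer exists, and it is unique by strict convexity. Moreover,
$$q^{-1/2}I\preceq S_\kappa\preceq(\operatorname{Tr}S_0)I.$$

*An interpolating competitor.* Put $\phi_\kappa(u)=G_\kappa^{1/2}YK_{\mu_\kappa}^+\sigma(X^\top u)$, where $+$ denotes the pseudo-inverse. The constraint in (9) gives
$$\mathbb E_{\mu_\kappa}[\phi_\kappa\phi_\kappa^\top]\preceq I,\qquad y_i=S_\kappa\,\mathbb E_{\mu_\kappa}[\phi_\kappa\,\sigma(u^\top x_i)].\tag{19}$$
Choose $V'$ with $V'^\top V'=S_\kappa$. Under $\rho'$, let $u\sim\mu_\kappa$ and $a|u\sim\mathcal N(\sqrt\kappa\,V'\phi_\kappa(u),I)$. This network interpolates the labels and has $\mathcal R'\le\mathcal R_\kappa$.

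*Low-loss stationary points.* Consider any such point. Identity (6), with $f'=y$, gives
$$\mathcal R+\operatorname{Tr}[S\psi(T)]\le\mathcal R_\kappa\le\operatorname{Tr}S_0.\tag{20}$$
With Lemma 4.1, this yields $cI\preceq S\preceq CI$, uniformly in $\kappa$.

The measure $\mu$ is $\mu_0$ tilted by an increasing function of $g^\top Sg$. Therefore
$$\lambda_{\min}(S)\,\frac{\lambda_{\min}(K_0)}{n\epsilon^2}\,\|r\|_n^2\le\mathbb E_{\mu_0}[g^\top Sg]\le\mathbb E_\mu[g^\top Sg]=\operatorname{Tr}S.$$
Thus $\|r\|_n\le C\epsilon$. Since $\epsilon\le1/\gamma$, we get $J\le C$, and (7) holds for large $\gamma$. By Corollary 4.3, the point is the unique global minimizer up to rotation.

Let $F=[f(x_1),\dots,f(x_n)]$. By (4) and Bessel's inequality, $F^\top S^{-2}F\preceq K_\mu$. Since $\|Y-F\|\le C\epsilon$, Young's inequality gives
$$Y^\top S^{-2}Y\preceq(1+\epsilon)K_\mu+C\epsilon K_0.$$
So $S^{-2}/(1+\epsilon+C\epsilon)$ is feasible for (9), together with a mixture of $\mu$ and $\mu_0$. By (5) and the convexity of KL, $\mathcal R_\kappa\le\mathcal R+C\epsilon$. Now (20) and (14) give $\|S-S_\kappa\|^2\le C\epsilon$.

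*The flow.* Apply Theorem 4.4 with $\phi=YK_0^{-1}\sigma(X^\top u)$ and $\eta=\pi_0/16$. The limit is a low-loss stationary point. It satisfies (7), so the convergence is exponential. ∎

### C.2 Proof of Theorem 4.7

We need a strengthened form of Kiefer's optimality condition. For $s\in Q$, let $[s]$ be a nearest vertex, with ties broken by a fixed rule.

**Lemma C.1.** *There is $c=c(q)>0$ such that, for all $s\in Q$,*
$$s^\top S_*^3s\le\operatorname{Tr}S_*-c\,\|s-[s]\|_1.$$
*In particular, optimal designs are supported on vertices.*

*Proof.* The gradient of $\operatorname{Tr}G^{-1/2}$ at $G_*$ is $-\frac12S_*^3$. Optimality in the direction $ss^\top-G_*$ gives $s^\top S_*^3s\le\operatorname{Tr}S_*$ on $Q$. Apply this to a random vertex with independent coordinates and mean $s$, and take expectations:
$$s^\top S_*^3s+\sum_k(S_*^3)_{kk}(1-s_k)(s_k-\sigma_-)\le\operatorname{Tr}S_*.$$
The inequality follows from $(1-s_k)(s_k-\sigma_-)\ge\frac12|s_k-[s]_k|$. The last claim holds because $\mathbb E_\nu[s^\top S_*^3s]=\operatorname{Tr}S_*$ for an optimal design. ∎

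**Part 1.** Since $\mathrm{KL}(\mu_\kappa)\le\kappa\operatorname{Tr}S_0$, Pinsker's inequality gives $K_{\mu_\kappa}\to K_0$. Every limit point $G$ of $G_\kappa$ thus satisfies $G\preceq S_0^{-2}$ and $\operatorname{Tr}G^{-1/2}\le\operatorname{Tr}S_0$. This forces $G=S_0^{-2}$.

Given $A\succ0$, choose $K\succ0$ with $YK^{-1}Y^\top=A^2$, which is possible because $Y$ has full row rank. Take $X=tK^{1/2}$, padded with zero rows. For $\tanh$, dominated convergence gives $K_0/t^2\to K$ as $t\to0$. Hence $tS_0\to A$.

**Part 2.** Let $\mathcal Z$ be the closure of $\{\sigma(X^\top u):u\in\mathbb R^d\}$, and let
$$\mathcal G=\{G\succeq0:\ Y^\top GY\preceq\mathbb E[zz^\top]\text{ for some random }z\in\mathcal Z\}.$$
This set is compact and convex, and it contains every $G_\kappa$. Let $G_\infty$ be the unique minimizer of $\operatorname{Tr}G^{-1/2}$ on $\mathcal G$, and let $z$ be a corresponding random vector.

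For $t\in(0,1)$, some $\mu$ with $\mathrm{KL}(\mu)<\infty$ satisfies $\|K_\mu-\mathbb E[zz^\top]\|\le t\lambda_{\min}(K_0)$. Then $((1-t)\mu+t\mu_0,\,(1-t)G_\infty)$ is feasible for (9). Letting $\kappa\to\infty$ and then $t\to0$ gives $\operatorname{Tr}G_\kappa^{-1/2}\to\operatorname{Tr}G_\infty^{-1/2}$. Hence $G_\kappa\to G_\infty$.

Let $\bar z\in Q$ be the vector of class averages of $z$. Averaging the constraint over classes gives $G_\infty\preceq\mathbb E[\bar z\bar z^\top]$, so $\operatorname{Tr}G_\infty^{-1/2}\ge\operatorname{Tr}S_*$.

If the data are codable, then $Y^\top s\in\mathcal Z$ for every $s$ in the support of an optimal design. Thus $G_*\in\mathcal G$, and $G_\infty=G_*$.

Conversely, let $G_\infty=G_*$. Optimality in (10) forces $\mathbb E[\bar z\bar z^\top]=G_*$, so the law of $\bar z$ is an optimal design. By Lemma C.1, $\bar z$ is almost surely a vertex, and hence $z=Y^\top\bar z$. For each $s$ in the support, $Y^\top s$ is therefore a limit of vectors $\sigma(X^\top u)$. As $\sigma$ is increasing and $\sigma(0)$ is the midpoint of its range, some $u$ has all the required signs strictly. There are finitely many points and vertices, so the data are codable.

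**Part 3.** Take one point per class,
$$x_k=2^{-1/2}\big(\cos(2\pi k/q),\ \sin(2\pi k/q),\ 1\big).$$
Each is linearly separable from the rest. By rotational symmetry and uniqueness, $S_\kappa$ and $S_0$ are symmetric circulant matrices. Let $\ell_j$ be the eigenvalue of $S_\kappa$ on the $j$-th Fourier mode, and let $\ell_{\max}=\max_j\ell_j$.

For the alternating mode $v_k=(-1)^k/\sqrt q$, (19) gives $v_k=\mathbb E_{\mu_\kappa}[(S_\kappa v)^\top\phi_\kappa\,\sigma(u^\top x_k)]$. The cyclic total variation of $v$ is $2\sqrt q$, while that of $k\mapsto\sigma(u^\top x_k)$ is at most $4$. Hence
$$\ell_{\max}\ge\|S_\kappa v\|\ge\sqrt q/2.$$

For the unit constant and cosine modes, $v_k=w^\top x_k$ with $\|w\|\le2/\sqrt q$. Gaussian integration by parts gives $\mathbb E_{\mu_0}[w^\top u\,\sigma(u^\top x_k)]=v_k\,\mathbb E\sigma'(\xi)$, where $\xi\sim\mathcal N(0,1)$. Now $v^\top S_0^2v=v^\top K_0^{-1}v$ is the least squared $L^2(\mu_0)$ norm of a function $\phi$ with $\mathbb E_{\mu_0}[\phi\,\sigma(u^\top x_k)]=v_k$ for all $k$. It is therefore at most $C/q$.

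Moving from $(\mu_\kappa,G_\kappa)$ towards $(\mu_0,S_0^{-2})$ preserves feasibility and does not increase KL. So it cannot decrease $\operatorname{Tr}G^{-1/2}$, and differentiating gives
$$\operatorname{Tr}(S_\kappa^3S_0^{-2})\le\operatorname{Tr}S_\kappa\le q\,\ell_{\max}.$$
It follows that $\ell_0^3,\ell_1^3\le C\ell_{\max}$. For large $q$, $\ell_{\max}$ is thus attained on $\mathbf 1^\perp$, and $\ell_{\max}/\ell_1\ge c\,\ell_{\max}^{2/3}\ge c\,q^{1/3}$. ∎

### C.3 Proof of Theorem 4.8

Constants depend only on $\pi_0$. We may assume $\gamma\ge1$ and $\Delta\le1$. Since $\tau\le1$ and $\beta\ge e$,
$$\epsilon=\frac{\lambda_W}{\gamma^2\kappa}\le\frac1\kappa\le\Delta.$$

*Step 1: a competitor.* Take $\nu$ and $u_s$ from Definition 4.6. For $R>0$, choose $V'$ with $V'^\top V'=S_*$ and set
$$\rho'=\sum_s\nu(s)\,\mathcal N\big((\sqrt\kappa\,V'S_*s,\ Ru_s),\ I_{p+d}\big).$$
Its predictor is $f'(x)=S_*^2\sum_s\nu(s)\,s\,\mathbb E_{\xi\sim\mu_0}\sigma(Ru_s^\top x+\xi^\top x)$. On the training set, the last expectation is within $e^{1/2-\tau R}$ of $s^\top y$. Using $S_*^2\,\mathbb E_\nu[ss^\top]=I$ and the convexity of KL, we obtain
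$$\|r'\|_n\le Ce^{-\tau R},\qquad\mathcal R'\le\operatorname{Tr}S_*+\frac{R^2}{2\kappa}.\tag{21}$$

*Step 2: the limit is low-loss.* We have $f'=f_\phi$ for $\phi(u)=S_*^2\sum_s\nu(s)\,s\,e^{Ru_s^\top u-R^2/2}$, and $\|\phi\|_{L^2(\mu_0)}\le Ce^{R^2/2}$. Choose $R=C/\tau$ so that $\|r'\|_n^2\le\pi_0/16$. By Theorem 4.4, for $\gamma\ge\gamma_0(\tau,\pi_0,p)$ the flow converges to a low-loss stationary point.

*Step 3: an upper bound.* Now take $R=\tau^{-1}\log\beta$, so that $\|r'\|_n^2/\epsilon\le C/(\beta\kappa)\le C\Delta$. Note that
$$\langle Tr,f'-f\rangle_n=\langle Tr,r-r'\rangle_n\ge\tfrac12\langle Tr,r\rangle_n-\tfrac12\langle Tr',r'\rangle_n.$$
Then (5), (6) and (21) give
$$\operatorname{Tr}S+\frac{\mathrm{KL}(\mu)}\kappa+\operatorname{Tr}[S\psi(T)]+\frac{\langle Tr,r\rangle_n}{2\epsilon}\le\operatorname{Tr}S_*+C(1+\|T\|_{op})\Delta.$$
By (14), $\|T\|_{op}\le C\sqrt{\operatorname{Tr}S}$, so this inequality forces $\operatorname{Tr}S\le C$. With Lemma 4.1, the spectra of $S$ and $T$ lie in $[c,C]$. Therefore
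$$\operatorname{Tr}S+\frac{\mathrm{KL}(\mu)}\kappa+c\|S-S_*\|^2+\frac c\epsilon\|r\|_n^2\le\operatorname{Tr}S_*+C\Delta.\tag{22}$$

*Step 4: a lower bound.* Let $\bar\sigma(u)\in Q$ be the vector of class averages of $\sigma(u^\top x)$, and put $s(u)=[\bar\sigma(u)]$. Within each class, $\sigma(u^\top x)-s(u)^\top y$ has constant sign. Hence $\Gamma_n\le\mathbb E_\mu\|\bar\sigma-s\|_1$.

Let the columns of $\bar F\in\mathbb R^{q\times q}$ be the class averages of $f$. Then $\|\bar F-I\|\le C\|r\|_n$, and $\bar F=S\,\mathbb E_\mu[g\bar\sigma^\top]$ by (4). Bessel's inequality gives $\bar F^\top S^{-2}\bar F\preceq\mathbb E_\mu[\bar\sigma\bar\sigma^\top]$. By Lemma C.1,
$$\operatorname{Tr}(S_*^3S^{-2})\le\mathbb E_\mu[\bar\sigma^\top S_*^3\bar\sigma]+C\|r\|_n\le\operatorname{Tr}S_*-c\,\Gamma_n+C\|r\|_n.$$
The convex function $\operatorname{Tr}G^{-1/2}$ lies above its tangent at $G_*$. Evaluating at $G=S^{-2}$,
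$$\operatorname{Tr}S\ge\tfrac32\operatorname{Tr}S_*-\tfrac12\operatorname{Tr}(S_*^3S^{-2})\ge\operatorname{Tr}S_*+c\,\Gamma_n-C\|r\|_n.\tag{23}$$

*Step 5: conclusion.* Combine (22) and (23), using $C\|r\|_n\le\frac c{2\epsilon}\|r\|_n^2+C'\epsilon$ and $\epsilon\le\Delta$. This gives
$$\frac{\mathrm{KL}(\mu)}\kappa+\|S-S_*\|^2+\frac{\|r\|_n^2}\epsilon+\Gamma_n\le C\Delta.\tag{24}$$
In particular, (12) holds. Since $V=US^{1/2}$ and $\kappa^{-1/2}h=US^{-1/2}f$, (11) follows as well.

Finally, $J\le C$ and $\max\{\epsilon,\mathcal L_n/\epsilon\}\le C\Delta$. So (7) holds when $\Delta$ is small, and Corollary 4.3 and Theorem 4.4 complete the proof. ∎

## D Proofs for Section 5

A misclassified point has $\|r\|^2\ge\frac12$, so $\mathrm{err}_{\mathcal D}\le2\,\mathbb E_{\mathcal D}\|r\|^2$.

### D.1 Proof of Theorem 5.1

By Chernoff's bound, all class frequencies are at least $\pi_0$ with probability at least $1-\delta/2$. On this event, Theorem 4.8 and (24) apply. We transfer the collapse of individual neurons to $\mathcal D$ by a PAC-Bayes argument (Catoni, 2007).

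Let $\ell(u,s;x,y)=\frac12|\sigma(u^\top x)-s^\top y|\in[0,1]$. Let $P_0$ be the product of $\mu_0$ and the uniform law on the vertices of $Q$. For fixed $(u,s)$, we have $\mathbb E_{\mathcal D}e^{-\ell}\le e^{-\mathbb E_{\mathcal D}\ell/2}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\mathbb E_{P_0}\exp\big(\tfrac n2\mathbb E_{\mathcal D}\ell-n\,\mathbb E_n\ell\big)\le2/\delta.$$

For $u\sim\mu$, the law of $(u,s(u))$ has divergence $\mathrm{KL}(\mu)+q\log2$ from $P_0$. The Donsker–Varadhan inequality gives
$$\Gamma_{\mathcal D}:=\mathbb E_\mu\mathbb E_{\mathcal D}\big|\sigma(u^\top x)-s(u)^\top y\big|\le2\Gamma_n+\frac4n\Big(\mathrm{KL}(\mu)+q\log2+\log\frac2\delta\Big).$$
By (24), $\mathrm{KL}(\mu)\le C\tau^{-2}\log^2\beta$. So $\Gamma_{\mathcal D}$ obeys the bound claimed in the theorem.

Put $A=S\,\mathbb E_\mu[g\,s(u)^\top]$. By (4) and Bessel's inequality, every pair $(x,y)$ satisfies
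$$\|f(x)-Ay\|^2\le C\,\mathbb E_\mu\big|\sigma(u^\top x)-s(u)^\top y\big|.$$
Averaging over the training set gives $\pi_0\|A-I\|^2\le C\Gamma_n+2\|r\|_n^2\le C\Delta$. Averaging over $\mathcal D$ then gives $\mathbb E_{\mathcal D}\|r\|^2\le C(\Gamma_{\mathcal D}+\Delta)$.

The claim follows because $\kappa^{-1/2}h(x)=US^{-1/2}f(x)$ for all $x$, and $\|S-S_*\|^2\le C\Delta$. ∎

### D.2 Proof of Theorem 5.2

The last sentence of the theorem is immediate. Assume that $y$ is a function of $x$. Constants depend only on $\pi_0$.

*Small loss.* Suppose that a square-integrable function $\xi(x)$ is orthogonal to all scalar functions $f_\phi$. Then the continuous function $u\mapsto\mathbb E_{\mathcal D}[\xi\,\sigma(u^\top x)]$ vanishes identically. Cybenko (1989, Lemma 1) shows that a finite signed measure on a cube which annihilates all functions $\sigma(w^\top x+b)$ is zero. The constant coordinate supplies the bias $b$, so $\xi=0$.

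Hence some $\phi$ satisfies $\mathbb E_{\mathcal D}\|y-f_\phi\|^2<1/\beta$. With probability tending to one, the same holds for $\mathbb E_n$, and all class frequencies are at least $\pi_0$. By Theorem 4.4, the limit then has $\mathcal E_n\le(q+1)/\beta$. It is low-loss for large $\beta$, and by (5),
$$\|r\|_n^2\le C/\beta,\qquad\kappa\operatorname{Tr}S\le\kappa J=\beta\mathcal E_n\le q+1.\tag{25}$$

*The residual along $\mathbf 1$.* The matrix $S$ may be ill-conditioned, and $y$ has no variance along $\mathbf 1$, so this direction needs a sharper bound.

We have $\log Z=\frac\kappa2\operatorname{Tr}S-\mathrm{KL}(\mu)\le C$. Therefore $\mu_0\le Z\mu\le C\mu$, and $\|\mathbb E_{\mu_0}g\|\le C$. For the sigmoid, $\mathbb E_{\mu_0}\sigma(u^\top x)=\frac12$, so $\mathbb E_nr=2\epsilon\,\mathbb E_{\mu_0}g$. Using $\mathbf 1^\top y=1$ and (5),
$$\|\mathbf 1^\top r\|_n^2=\mathbf 1^\top\mathbb E_nr-\epsilon\,\mathbf 1^\top S\mathbf 1\le C\epsilon.\tag{26}$$

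*Transfer to $\mathcal D$.* Here $\kappa=1/\gamma$. By (4) and (25), each coordinate of $f$ lies in $(q+1)\gamma$ times the closed symmetric convex hull of $\{\sigma(u^\top\cdot):u\in\mathbb R^d\}$. The latter is a bounded VC-subgraph class, so both it and its hull have Rademacher complexity $O(\sqrt{d/n})$ (van der Vaart and Wellner, 1996).

By the contraction inequality, the empirical means of $\|r\|^2$ and $(\mathbf 1^\top r)^2$ converge to their expectations in probability, uniformly over all such $f$. Since $\beta$ and $\gamma$ are fixed, with probability tending to one,
$$\mathbb E\|r\|^2\le C/\beta,\qquad\mathbb E(\mathbf 1^\top r)^2\le C\epsilon\tag{27}$$
for both $\mathbb E=\mathbb E_n$ and $\mathbb E=\mathbb E_{\mathcal D}$. This bounds the test error.

*Collapse.* By (4), $h$ is a multiple of an isometric image of $S^{-1/2}f=S^{-1/2}(y-r)$. Put $\alpha=\operatorname{Tr}(\Pi S^{-1})$. By (25),
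$$\alpha\ge\frac1{\operatorname{Tr}S}\ge\frac{\beta\epsilon}{q+1}.$$
Split $r=\Pi r+q^{-1}(\mathbf 1^\top r)\mathbf 1$. By (27) and $S\succeq cI$, the within-class variance of $S^{-1/2}f$ is at most
$$\mathbb E\|S^{-1/2}r\|^2\le2\alpha\,\mathbb E\|r\|^2+C\epsilon\le C\alpha/\beta.$$
Since $\mathrm{Cov}(y)\succeq\pi_0\Pi$, its total variance is at least $(\sqrt{\pi_0\alpha}-\sqrt{C\alpha/\beta})^2\ge\pi_0\alpha/4$ for large $\beta$. The ratio is at most $C/\beta$ under both distributions. ∎
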